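# Sharp Error Propagation for Approximate Policy Iteration: The Optimal Concentrability Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much coverage Approximate Policy Iteration (API) needs from its sampling distribution. The theorem of Farahmand, Munos and Szepesvári bounds the performance loss through an infinite sum of per-step density norms. We replace this sum by the norm of a single density, maximized over one or two stationary policies. The new coefficient can be at most an absolute constant when the per-step coefficients are infinite. It is also optimal instance by instance: for every transition kernel and sampling distribution, our asymptotic bound for the average iterate is sharp on a threefold copy of that kernel. The last iterate pays an extra factor of order $\sqrt{\log K}$ after $K$ iterations with $L_2$ errors. More generally, we find the worst-case dependence on the whole sequence of error sizes, up to a factor of 10. For Approximate Value Iteration, we show that the logarithm must be replaced by a power of the horizon.

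## 1 Introduction

Large reinforcement learning and planning problems are commonly solved by dynamic programming with function approximation. Approximate Value Iteration (AVI) fits each new value function to a Bellman update of the previous one, as in Fitted Q-Iteration (Ernst et al. [1]). Approximate Policy Iteration (API) estimates the value of the current policy and then acts greedily, as in LSPI (Lagoudakis and Parr [2]). Both make an error $\varepsilon_k$ at iteration $k$. A learning algorithm controls this error under a sampling distribution $\nu$, while the final policy is judged under another distribution $\rho$. An error propagation theorem connects the two.

In the supremum norm, errors are amplified by at most $2\gamma/(1-\gamma)^2$, and this is tight (Bertsekas and Tsitsiklis [3], Scherrer and Lesner [4]). Xi and Xie [5] recently showed that sampling noise alone can produce quadratic amplification in Fitted Q-Iteration. In weighted $L_p$ norms the bounds also contain a *concentrability coefficient*, which compares $\nu$ with the distributions reachable from $\rho$ (Munos [6, 7], Antos et al. [8]). Our starting point is the following result. We quote its Bellman residual case in the notation of Section 2, with densities taken on state-action pairs.

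**Proposition 1 (Farahmand, Munos and Szepesvári [9, Theorem 3]).** *Let $c(i,m;\pi)=\|d(\rho(P^{\pi^*})^i(P^\pi)^m)/d\nu\|_{2,\nu}$ and $\alpha_k=(1-\gamma)\gamma^{K-k-1}/(1-\gamma^{K+1})$. If $|Q_k|\le R_{\max}/(1-\gamma)$ and $\varepsilon_k=Q_k-T^{\pi_k}Q_k$, then for every $\theta\in[0,1]$,*

$$\|Q^*-Q^{\pi_K}\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[\Big(C(K;\theta)\sum_{k<K}\alpha_k^{2\theta}\|\varepsilon_k\|_{2p,\nu}^{2p}\Big)^{\frac1{2p}}+\gamma^{\frac Kp-1}R_{\max}\Big],$$

*where*

$$C(K;\theta)=\sup_{\pi'_0,\dots,\pi'_K}\sum_{k<K}\alpha_k^{2(1-\theta)}\Big(\frac{1-\gamma}2\sum_{m\ge0}\gamma^m\big[c(K-k-1,m+1;\pi'_{k+1})+c(K-k,m;\pi'_k)\big]\Big)^2 .$$

Scherrer et al. [10] extended this type of bound to general Hölder exponents and to modified policy iteration. Scherrer [11] obtained a smaller per-step coefficient at the price of a factor logarithmic in the accuracy. These bounds all charge separately for the distribution at each time step, which Xie and Jiang [12] showed can be wasteful. Coefficients based on discounted occupancies avoid that waste. They appear for conservative policy iteration (Kakade and Langford [13]) and minimax methods [12], and are now standard in offline learning (Jiang and Xie [14]).

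These results give sufficient conditions. To our knowledge, none identifies the coefficient that API actually requires, a question raised in [9]. We answer it without changing the algorithm. Our contributions are the following.

**(1) One density suffices (Theorem 3).** Follow $\pi^*$ for a geometric time, and then a stationary policy $\pi$ for another geometric time. Let $\kappa$ be the largest $L_2(\nu)$ norm of the density of the resulting state-action pair (see Definition 2). For Bellman residuals we prove

$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{4\gamma}{(1-\gamma)^2}\,\kappa\,\sqrt{1+\log_2K}\,\max_{k<K}\|\varepsilon_k\|_{2,\nu}+\frac{2\gamma^KR_{\max}}{1-\gamma}.$$

The average iterate needs no logarithm. The full theorem covers other norms and approximation errors, and it implies Proposition 1.

**(2) This coefficient is necessary (Theorem 5 and Corollary 6).** Every instance has a threefold copy whose coefficient is the same up to a constant, and on which every iterate suffers a matching loss.

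**(3) The dependence on the error sequence is optimal (Theorem 7).** In particular, the logarithm cannot be removed.

**(4) AVI behaves differently (Theorem 8).** Under the same coverage and error level, its loss can exceed that of API by a power of the horizon.

The kernels behind $\kappa$ go back to Munos [6], where matrices of the same shape appear in an asymptotic (limsup) statement for state-value API. The finite-iteration analyses in [8–11] expand them step by step. Theorem 7 shows that, in the present setting, a limsup bound for the last iterate in terms of $\kappa$ and the error level alone is false.

## 2 Background

We consider an MDP with measurable state space $\mathcal X$, finite action set $\mathcal A$, transition kernel $P$, discount factor $\gamma\in(0,1)$ and expected reward $|r|\le R_{\max}$. Put $Z=\mathcal X\times\mathcal A$ and $H=1/(1-\gamma)$. All rewards, value functions and errors are bounded and measurable. A *policy* is a measurable map $\mathcal X\to\mathcal A$.

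A function $v$ on $\mathcal X$ is also regarded as a function on $Z$, and $Pv(x,a)=\int v(y)P(dy|x,a)$. For $f$ on $Z$, define

$$f_\pi(x)=f(x,\pi(x)),\qquad \bar f(x)=\max_af(x,a),\qquad P^\pi f=Pf_\pi,\qquad G^\pi=\sum_{m\ge0}(\gamma P^\pi)^m .$$

A policy $\pi$ is *greedy* for $f$ if $f_\pi=\bar f$. The Bellman operators are $T^\pi Q=r+\gamma P^\pi Q$ and $T^*Q=r+\gamma P\bar Q$. The values of $\pi$ are $Q^\pi=G^\pi r$ and $V^\pi=(Q^\pi)_\pi$. For every $Q$,

$$Q^\pi-Q=G^\pi(T^\pi Q-Q).\tag{1}$$

We write $Q[f]$ and $V[f]$ for the optimal values when the reward is $f$. They are the unique solution of $Q[f]=f+\gamma PV[f]$ and $V[f]=\max_aQ[f]$. Both are monotone and positively homogeneous in $f$. Moreover $G^\pi f\le Q[f]$, with equality when $\pi$ is greedy for $Q[f]$. Thus $Q^*=Q[r]$ and $V^*=V[r]$, and $\pi^*$ denotes a greedy policy for $Q^*$.

Fix probability measures $\rho,\nu$ on $Z$ and exponents $1\le p,q<\infty$. The norms of [9] correspond to uniformly distributed actions and $q=2p$. For a Markov kernel $S$ on $Z$, let

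$$\|S\|=\sup\{\|Sb\|_{p,\rho}:\ b\ge0,\ \|b\|_{q,\nu}\le1\}.$$

If $q=ps'$ with $1/s+1/s'=1$, Jensen's and Hölder's inequalities give

$$\|S\|^p\le\Big\|\frac{d(\rho S)}{d\nu}\Big\|_{s,\nu}.\tag{2}$$

By duality, equality holds when $p=1$. The right side is infinite if $\rho S\not\ll\nu$. A bound with an infinite coefficient is understood to be infinite.

## 3 Approximate Policy Iteration

A *run* of API is a sequence $\pi_0\to Q_0\to\pi_1\to Q_1\to\cdots$, where $\pi_0$ and the $Q_k$ are arbitrary and $\pi_{k+1}$ is any greedy policy for $Q_k$. Its errors are either Bellman residuals (BR) or approximation errors (AE):

$$\varepsilon_k^{\rm BR}=Q_k-T^{\pi_k}Q_k,\qquad\varepsilon_k^{\rm AE}=Q_k-Q^{\pi_k}.$$

Every statement in this section holds in both cases.

We compare the run with an arbitrary policy $\pi^\circ$, and abbreviate $P^\circ=P^{\pi^\circ}$ and $G^\circ=G^{\pi^\circ}$. The loss at iteration $k$ is $\ell_k=\max(Q^{\pi^\circ}-Q^{\pi_k},0)\le 2HR_{\max}$. The choice $\pi^\circ=\pi^*$ gives the usual loss $Q^*-Q^{\pi_k}$.

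**Definition 2 (Concentrability of the Two-Stage Occupancy).** *Let $F$ range over the Markov kernels*

$$\tfrac{1-\gamma}2(P^\pi+P^\circ)G^\pi\quad\text{(BR)},\qquad\qquad\tfrac{1-\gamma}2\big[P^\pi G^\pi(I+\gamma P^{\pi'})+P^\circ\big]\quad\text{(AE)},$$

*as $\pi,\pi'$ range over all policies. Define*

$$\kappa=\sup_F\|(1-\gamma)G^\circ F\|,\qquad\kappa_j=\sup_F\|(P^\circ)^{j-1}F\|\quad(j\ge1).$$

We index the errors by their age. Given $K$, put $e_j=\|\varepsilon_{K-j}\|_{q,\nu}$ for $1\le j\le K$, and $e_j=0$ for $j>K$. Average them over the blocks $B_i=\{2^i,\dots,2^{i+1}-1\}$:

$$\mu_i=2^{-i}\sum_{j\in B_i}e_j,\qquad\mathcal E=\Big(\sum_{i\ge0}\mu_i^q\Big)^{1/q}\le(1+\log_2K)^{1/q}\max_je_j.\tag{3}$$

**Theorem 3 (Error Propagation for API).** *For every run and every $K\ge1$, the following hold.*

*(a) The last iterate satisfies*

$$\|\ell_K\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\min\Big\{2\kappa\,\mathcal E,\ \ (1-\gamma)\sum_{j=1}^K\gamma^{j-1}\kappa_je_j\Big\}+\gamma^K\|\ell_0\|_\infty .$$

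*(b) The average loss satisfies*

$$\Big\|\frac1K\sum_{k=1}^K\ell_k\Big\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\,\kappa\,\frac1K\sum_{j=1}^Ke_j+\frac{\gamma\|\ell_0\|_\infty}{(1-\gamma)K}.$$

The proof treats an error as a reward in an auxiliary control problem. For $b\ge0$ on $Z$, define the *penalty*

$$Ub=V[b]+Q[b]\quad\text{(BR)},\qquad\qquad Ub=V[b+\gamma P\bar b]+b\quad\text{(AE)}.$$

Part (iv) of the next lemma is a form of the one-step inequality of Munos [6, Lemma 4]. Maximizing it over policies yields part (iii), which will let us merge errors from different iterations.

**Lemma 4.** *Let $b\ge0$.*

*(i) $U$ is monotone and positively homogeneous, and $0\le Ub\le2V[\bar b]$.*

*(ii) $P^\circ Ub=2H\max_FFb$, and a single $F$ attains the maximum at all points.*

*(iii) $\gamma P^\circ Ub\le Ub$.*

*(iv) In every run, $V^{\pi_{k+1}}\ge Q^{\pi_k}-U|\varepsilon_k|$ on $Z$.*

*Proof.* Nonnegativity, monotonicity and homogeneity follow from Section 2.

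*Case BR.* We have $2Q[b]\le Ub\le2V[b]$. This gives (i). It also gives (iii), since $\gamma P^\circ Ub\le2\gamma PV[b]\le2Q[b]$. For (ii), note that $(P^\pi+P^\circ)G^\pi b\le PV[b]+P^\circ Q[b]$, with equality when $\pi$ is greedy for $Q[b]$.

For (iv), let $b=|\varepsilon_k|$. Greediness gives $T^{\pi_{k+1}}Q_k\ge T^{\pi_k}Q_k\ge Q_k-b$. By (1), $Q^{\pi_{k+1}}\ge Q_k-Q[b]$ and $Q_k=Q^{\pi_k}+G^{\pi_k}\varepsilon_k\ge Q^{\pi_k}-Q[b]$. Hence

$$V^{\pi_{k+1}}\ge\bar Q_k-V[b]\ge Q^{\pi_k}-Q[b]-V[b].$$

*Case AE.* Put $v=V[b+\gamma P\bar b]$ and $w=v+\bar b$. The Bellman equation for $v$ reads

$$v=\max_a(b+\gamma Pw).\tag{4}$$

Adding $\bar b$ shows that $w=V[b+\bar b]\le2V[\bar b]$. Since $v\le Ub\le w$, we get (i), and (iii) follows from $\gamma Pw\le v$. For (ii), we have $P^\pi G^\pi(I+\gamma P^{\pi'})b\le Pv$. Equality holds when $\pi'$ is greedy for $b$ and $\pi$ is greedy for $Q[b+\gamma P\bar b]$.

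For (iv), let $b=|\varepsilon_k|$ and $\pi=\pi_{k+1}$. Greediness gives

$$(Q^{\pi_k})_\pi+b_\pi\ge\bar Q_k\ge Q^{\pi_k}-b.\tag{5}$$

In particular, $(Q^{\pi_k})_\pi-V^{\pi_k}\ge-b_\pi-\bar b$. By (1),

$$Q^\pi-Q^{\pi_k}\ge-G^\pi(\gamma P^\pi b+\gamma P\bar b)=b-G^\pi(b+\gamma P\bar b)\ge b-v.$$

Evaluating at the action $\pi(x)$ and using (5) gives $V^\pi\ge Q^{\pi_k}-b-v$. ∎

*Proof of Theorem 3.* By Lemma 4(iv), $Q^{\pi_{k+1}}\ge r+\gamma P^\circ(Q^{\pi_k}-U|\varepsilon_k|)$. Therefore $\ell_{k+1}\le\gamma P^\circ(\ell_k+U|\varepsilon_k|)$, and by induction

$$\ell_k\le\sum_{j=1}^k(\gamma P^\circ)^jU|\varepsilon_{k-j}|+\gamma^k\|\ell_0\|_\infty.\tag{6}$$

Define $\mathcal Lb=\sum_{t\ge1}(\gamma P^\circ)^tUb$. By Lemma 4(ii), $\mathcal Lb=2\gamma H^2\max_F(1-\gamma)G^\circ Fb$, with one $F$ attaining the maximum everywhere. Hence

$$\sup\{\|\mathcal Lb\|_{p,\rho}:b\ge0,\ \|b\|_{q,\nu}\le1\}=2\gamma H^2\kappa.\tag{7}$$

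*Part (a).* Put $b_j=|\varepsilon_{K-j}|$. By Lemma 4(ii), $\|(\gamma P^\circ)^jUb_j\|_{p,\rho}\le2H\gamma^j\kappa_je_j$. With (6), this proves the bound given by the second entry of the minimum.

For the first entry, assume $\kappa<\infty$. We use only that $\|b_j\|_{q,\nu}\le e_j$, so by continuity we may assume $e_1,\dots,e_K>0$. For each $i$ with $2^i\le K$, draw an index $J_i\in B_i$ with $\Pr(J_i=j)=e_j/(2^i\mu_i)$. Merge the selected errors into one random function,

$$g=\max_i\frac{\mu_i}{e_{J_i}}\,b_{J_i}.$$

The $q$-th power of a maximum is at most the sum of the $q$-th powers. So $\|g\|_{q,\nu}\le\mathcal E$ for every outcome.

Let $C_0=\{1\}$ and $C_i=\{2^{i-1}+1,\dots,2^i\}$ for $i\ge1$. These sets are disjoint, $|C_i|\ge2^{i-1}$, and every $t\in C_i$ satisfies $t\le J_i$. By Lemma 4(iii), $(\gamma P^\circ)^tUg$ is nonincreasing in $t$. Together with Lemma 4(i), this gives

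$$\mathcal Lg\ \ge\ \sum_i\sum_{t\in C_i}(\gamma P^\circ)^tUg\ \ge\ \sum_i2^{i-1}\frac{\mu_i}{e_{J_i}}(\gamma P^\circ)^{J_i}Ub_{J_i}.$$

Taking expectations yields the pointwise inequality

$$\sum_{j=1}^K(\gamma P^\circ)^jUb_j\le2\,\mathbb E[\mathcal Lg].$$

By the triangle inequality and (7), the right side has $L_p(\rho)$ norm at most $4\gamma H^2\kappa\mathcal E$. Inserting this in (6) finishes Part (a).

*Part (b).* Summing (6) over $k$ gives $\sum_{k=1}^K\ell_k\le\sum_{k<K}\mathcal L|\varepsilon_k|+\gamma H\|\ell_0\|_\infty$. Apply (7). ∎

We next show that $\kappa$ cannot be reduced. A lower bound for every kernel must enlarge the MDP in some way, since an MDP with one action has no loss. We use an enlargement that adds labels and keeps the dynamics.

The *triple* of $(\mathcal X,\mathcal A,P)$ has states $(x,s)$ and actions $(a,t)$, with labels $s,t\in\{-1,0,1\}$. The next state is $(y,s')$, where $y\sim P(\cdot|x,a)$. The next label is $s'=t$ if $s=0$, and $s'=s$ otherwise. The pairs with $s=t=0$ form a copy $Z_0$ of $Z$.

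We extend functions on $Z$ to the triple by ignoring the labels. This extension preserves Bellman equations, so it commutes with $V[\cdot]$, $Q[\cdot]$ and $U$.

**Theorem 5 (Exact Worst Case of API).** *Fix an MDP and a function $b\ge0$, and let $W=V[r-Ub]$.*

*(a) Every infinite run with $|\varepsilon_k|\le b$ satisfies $\liminf_kV^{\pi_k}\ge W$. The same holds at the states with label 0 for runs on the triple, under any reward that equals $r$ on $Z_0$.*

*(b) There is such a reward on the triple, with optimal value $V^*(x)$ at $(x,0)$, and a run of period two with $|\varepsilon_k|=b$ and*

$$V^{\pi_k}(x,0)=W(x)\qquad\text{for all }x\text{ and }k.$$

It is known that API can oscillate among poor policies in particular examples [3, 15]. Part (b) produces an exactly worst oscillation over an arbitrary MDP.

*Proof. Part (a).* Lemma 4(i) and (iv) give $V^{\pi_{k+1}}\ge\max_a(r-Ub+\gamma PV^{\pi_k})$. The right side is a monotone contraction of $V^{\pi_k}$ with fixed point $W$. On the triple, the same inequality follows by using only the actions $(a,0)$ at label 0.

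*Part (b).* We list the allowed actions below. All other actions get reward $-M$. Our policies use only allowed actions, so the values of allowed actions do not depend on $M$. For large $M$, the other actions are therefore neither greedy nor optimal.

At $(x,0)$, the actions $(a,0)$ are allowed and have reward $r(x,a)$. Two *exits* $(\sigma(x),\pm1)$ are also allowed, with $\sigma$ chosen below. Put $s_k=(-1)^k$. At label 0, the policy $\pi_k$ takes exit $s_k$.

*Case BR.* Let $w=V[b]$ and let $\sigma$ be greedy for $Q[b]$, so that $w=b_\sigma+\gamma(Pw)_\sigma$. Both exits have reward $W(x)$. At labels $\pm1$, the only allowed action is $(\sigma(x),0)$, with reward 0. Thus $V^{\pi_k}(x,0)=W(x)$. Since $W\le V^*$, the function equal to $V^*$ at label 0 and to 0 elsewhere solves the optimality equation.

Let $\varepsilon_k=b$ at pairs whose next label is $s_{k+1}$, and $\varepsilon_k=-b$ at all other pairs. Let $Q_k$ be the action-value function of $\pi_k$ when $\varepsilon_k$ is added to the reward. Its Bellman residual is $\varepsilon_k$.

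The function $(Q_k)_{\pi_k}$ equals $w$ at label $s_{k+1}$, $-w$ at label $s_k$, and $W-w$ at label 0. So $Q_k$ gives exit $s_{k+1}$ the value $W+w$ and exit $s_k$ the value $W-w$. At label 0, it gives $(a,0)$ the value

$$r-b+\gamma P(W-w)=(r-Ub+\gamma PW)+w\le W+w.$$

Hence $\pi_{k+1}$ is greedy for $Q_k$.

*Case AE.* Take $v,w$ as in (4). Let $\sigma$ attain the maximum in (4), and let $\tau$ be greedy for $b$. Both exits have reward $W+v-b_\sigma$. At labels $\pm1$, allow a *free* action $(\tau(x),0)$ with reward 0 and a *costly* action $(\sigma(x),1)$ with reward $-b_\sigma-\bar b$. Since $W+v=\max_a(r-b+\gamma PW)\le V^*$, the optimal value is again $V^*$ at label 0 and 0 elsewhere.

Let $\pi_k$ be costly at label $s_k$ and free at label $s_{k+1}$. By (4), its value is $-w$ at label $s_k$, 0 at label $s_{k+1}$, and $W$ at label 0. Put $Q_k=Q^{\pi_k}+\varepsilon_k$, where $\varepsilon_k=b$ at the actions chosen by $\pi_{k+1}$ and $\varepsilon_k=-b$ elsewhere. The values of $Q_k$ are as follows.

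| Label | Action chosen by $\pi_{k+1}$ | Other allowed actions |
|---|---|---|
| $0$ | $W+v$ | $W-b_\sigma$ and $(r-Ub+\gamma PW)+v$ |
| $s_{k+1}$ | $-\bar b$ | $-\bar b$ |
| $s_k$ | $\bar b-\gamma(Pw)_\tau$ | $-w-b_\sigma$ |

The chosen action is maximal in each row. The first row uses the Bellman equation for $W$, and the last uses $\gamma Pw\le v\le w$. Hence $\pi_{k+1}$ is greedy for $Q_k$. ∎

The ties in this construction are inessential. If $b>0$, multiplying the errors by any factor greater than one makes every greedy action unique, for $M$ large enough.

An *instance* $\mathcal I=(\mathcal X,\mathcal A,P,\gamma,\rho,\nu,\pi^\circ)$ collects the data on which a concentrability coefficient depends. Its triple $\tilde{\mathcal I}$ places $\rho$ on $Z_0$, splits $\nu$ evenly among the nine label pairs, and uses the comparator $(\pi^\circ(x),0)$.

Let $\Lambda(\mathcal I)$ be the *best possible coefficient* for $\mathcal I$. This is the infimum of all $C$ for which

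$$\limsup_{K\to\infty}\Big\|\frac1K\sum_{k=1}^K\ell_k\Big\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\,C\epsilon$$

holds for every reward with $Q^{\pi^\circ}=Q^*$ $\rho$-almost everywhere, every $\epsilon>0$, and every run with $\sup_k\|\varepsilon_k\|_{q,\nu}\le\epsilon$.

**Corollary 6 (Optimality of the Coefficient).** *For every instance,*

$$\Lambda(\mathcal I)\le\kappa(\mathcal I)\le\Lambda(\tilde{\mathcal I})\le\kappa(\tilde{\mathcal I})\le9^{1/q}\kappa(\mathcal I).$$

*The second inequality remains true if $\Lambda$ is defined through the last or the best iterate.*

*Proof.* The first and third inequalities follow from Theorem 3(b).

For the second, take $b\ge0$ with $\|b\|_{q,\nu}\le1$, and put $r(x,a)=-H\|Ub\|_\infty\mathbf 1\{a\ne\pi^\circ(x)\}$. Under the rewards $r$ and $r-Ub$, the action-value functions of $\pi^\circ$ are $r$ and $r-G^\circ Ub$. The policy $\pi^\circ$ is greedy for both, so it is optimal for both. Thus $V^*=0$ and $W=-(G^\circ Ub)_{\pi^\circ}$. The run of Theorem 5(b) has errors of norm at most 1, and on $Z_0$ its loss is $-\gamma PW=\mathcal Lb$ at every iteration. Take the supremum over $b$ and use (7).

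For the last inequality, let $\tilde b\ge0$ be a function on the triple, and let $b$ be its maximum over the nine label pairs. The $L_q$ norm of $b$ is at most $9^{1/q}$ times that of $\tilde b$. By monotonicity, the operator $\mathcal L$ of the triple maps $\tilde b$ to a function bounded by $\mathcal Lb$. Apply (7) to both instances. ∎

It remains to show that $\mathcal E$ is the right measure of the errors for the last iterate. The next construction adapts the chain of [3, Example 6.4] and [4]. The new ingredient is a sampling distribution that is poor at every dyadic scale.

**Theorem 7 (Optimality of the Error Functional).** *Fix $\gamma,p,q,K$ and positive numbers $e_1,\dots,e_K$. There are a finite two-action MDP, distributions $\rho,\nu$ with $0<\kappa<\infty$, and a run with $\pi_0=\pi^\circ=\pi^*$ and $\|\varepsilon_{K-j}\|_{q,\nu}=e_j$, such that*

$$\|Q^*-Q^{\pi_K}\|_{p,\rho}\ge\frac15\cdot\frac{2\gamma}{(1-\gamma)^2}\,\kappa\,\mathcal E.$$

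*After one further error-free iteration, the run can be repeated.*

*Proof. The MDP.* The states are $x_0,\dots,x_{K+1}$ and $y_1,\dots,y_K$, and the actions are 0 and 1. Both actions lead from $x_0$ to $x_1$. For $1\le j\le K$, action 0 leads from $x_j$ to $x_{j+1}$, and action 1 leads to $y_j$. All other states are absorbing.

Given $\beta_j>0$, put $d_{K+1}=0$ and $d_j=\gamma d_{j+1}+\gamma H\beta_j$. For $1\le j\le K$, set $r(y_j,1)=-\beta_j$ and $r(x_j,1)=-\gamma d_{j+1}$. All other rewards are zero. Then $\pi^*\equiv0$ is optimal and $V^*=0$. Let $\rho$ be the point mass at $(x_0,0)$.

*The run.* For $1\le j\le K$, let $\pi_{K+1-j}$ play action 1 exactly at $x_j$ and $y_j$. For $k=K-j$, put $Q_k=Q^{\pi_k}+\beta_j\mathbf 1_{(y_j,1)}$. Since $\pi_k(y_j)=0$, the BR and AE errors coincide.

For $1\le l\le j+1$ we have $V^{\pi_k}(x_l)=-\gamma^{j+1-l}d_{j+1}\ge-d_l$. The policy $\pi_{k+1}$ is greedy for $Q_k$ because:

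- At $x_l$ with $1\le l\le j$, we have $Q_k(x_l,0)\ge-\gamma d_{l+1}=Q_k(x_l,1)$, with equality for $l=j$.
- At $x_l$ with $l>j$, we have $Q_k(x_l,0)=0\ge Q_k(x_l,1)$.
- At $x_0$ and $y_j$ the actions tie, and at every other $y_l$ action 0 is better.

The same check with $j=0$ and no error shows that $\pi^*$ is greedy for $Q^{\pi_K}$, so the run can be repeated. The loss of $\pi_K$ is $\gamma d_1=H\sum_j\gamma^{j+1}\beta_j$.

*The sampling distribution.* For $2^i\le K$, put $\lambda_i=(\mu_i/\mathcal E)^{q-1}$. Then $\sum_i\lambda_i\mu_i=\mathcal E$, and Hölder's inequality gives $\sum_i\lambda_i\zeta_i\le(\sum_i\zeta_i^q)^{1/q}$ for all $\zeta\ge0$. For a large $M$ and $j\in B_i$ with $j\le K$, define

$$h_j=M\lambda_i2^{-i},\qquad n_j=(\gamma^{j+1}/h_j)^q,\qquad\beta_j=e_jn_j^{-1/q}.$$

Let $\nu(y_j,0)=\nu(y_j,1)=n_j$. For large $M$ these masses total at most $1/2$. Spread the remaining mass evenly over the pairs $(x_l,a)$. The errors now have norms $e_j$, and the loss is $H\sum_jh_je_j=HM\mathcal E$.

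*The coefficient.* Let $b\ge0$ and $\|b\|_{q,\nu}\le1$. Then $b\le D:=4(K+2)$ at the pairs $(x_l,a)$. The numbers $z_j=n_j^{1/q}\bar b(y_j)$ satisfy $\sum_jz_j^q\le1$. A trajectory from $x_t$ visits at most one of the states $y_j$, and only one with $j\ge t$. So Lemma 4(i) gives

$$\mathcal Lb(x_0,0)\le2H^2D+2H\sum_{t=1}^K\max_{t\le j\le K}h_jz_j.$$

Let $\zeta_i$ be the largest $z_j$ in block $B_i$. That block contributes only when $t<2^{i+1}$. Hence

$$\sum_{t=1}^K\max_{t\le j\le K}h_jz_j\le\sum_i2^{i+1}M\lambda_i2^{-i}\zeta_i\le2M.$$

For $M\ge2HD$, (7) yields $2\gamma H^2\kappa\le5HM$. Also $\kappa\ge1$, by taking $b=1$. Since the loss is $HM\mathcal E$, the claim follows. ∎

## 4 Approximate Value Iteration

Now let $Q_{k+1}=T^*Q_k-\varepsilon_k$, and let $\pi_K$ be greedy for $Q_K$. State-value AVI corresponds to errors that do not depend on the action. Define

$$\kappa_{\rm VI}=\sup_{\pi,\pi'}\Big\|\tfrac{(1-\gamma)^2}2\,G^\pi\big(P^{\pi^*}G^{\pi^*}+P^\pi G^{\pi'}\big)\Big\|.$$

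A single density again gives a bound, but the errors can no longer be averaged within blocks.

**Theorem 8 (Error Propagation for AVI).**

*(a) Every run of AVI satisfies*

$$\|Q^*-Q^{\pi_K}\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\,\kappa_{\rm VI}\Big(\sum_{k<K}\|\varepsilon_k\|_{q,\nu}^q\Big)^{1/q}+\frac{2\gamma^{K+1}}{1-\gamma}\|Q_0-Q^*\|_\infty.$$

*(b) Let $H\ge2$ be an integer and $\epsilon>0$. There are a finite two-action MDP and distributions $\rho,\nu$ for which $\kappa$, all $\kappa_j$, $\kappa_{\rm VI}$ and all discounted occupancy densities are at most 6. On this MDP, some run of AVI with $Q_0=Q^*$, $K=H+1$ and $\|\varepsilon_k\|_{q,\nu}\le\epsilon$ satisfies*

$$\|Q^*-Q^{\pi_K}\|_{p,\rho}\ge\tfrac18H^{2+1/q}\epsilon.$$

*Proof. Part (a).* Put $b=\max_{k<K}|\varepsilon_k|$, $\Delta_k=Q_k-Q^*$ and $D=\|\Delta_0\|_\infty$. We have $\gamma P^{\pi^*}\Delta_k-b\le\Delta_{k+1}\le\gamma P\bar\Delta_k+b$. By induction,

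$$-G^{\pi^*}b-\gamma^kD\le\Delta_k\le Q[b]+\gamma^kD.$$

Let $\pi=\pi_K$. As in [7], identity (1) and greediness give

$$Q^*-Q^\pi=\gamma G^\pi(P^{\pi^*}-P^\pi)Q^*\le\gamma G^\pi(P^\pi-P^{\pi^*})\Delta_K.$$

Insert the two bounds on $\Delta_K$, and write $Q[b]=G^{\pi'}b$ with $\pi'$ greedy for $Q[b]$. The claim follows because $\|b\|_{q,\nu}^q\le\sum_k\|\varepsilon_k\|_{q,\nu}^q$.

*Part (b).* The states are $x,y_1,\dots,y_H,o$. At $x$, action 0 leads to $y_1$, and action 1 stays at $x$ with reward $-g<0$. Under both actions, $y_1\to y_2\to\dots\to y_H\to o$, and $o$ is absorbing. All other rewards are zero. Let $\rho$ be the point mass at $(x,1)$. Let $\nu$ give mass $1/6$ to each pair at $x$ or $o$, and $1/(6H)$ to each other pair.

Each $y_j$ is visited at most once, so $Q[\mathbf 1_{y_j}]\le1$. Using Lemma 4(i) and (ii) for the API kernels, every kernel $S$ in the definitions of $\kappa$, $\kappa_j$ and $\kappa_{\rm VI}$ therefore satisfies $S\mathbf 1_{y_j}\le1/H$. Thus $\rho S\le6\nu$, and the same holds for every discounted occupancy. Since $\rho$ is a point mass, $\|S\|\le6$.

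Put $\beta=(3H)^{1/q}\epsilon$. Let $\varepsilon_{H-j}=\beta\mathbf 1_{y_j}$ for $1\le j\le H$, and $\varepsilon_H=0$. These errors have norm at most $\epsilon$. By induction, $Q_{H-j+1}=Q^*-d_j\mathbf 1_{y_j}$, where $d_{H+1}=0$ and $d_j=\beta+\gamma d_{j+1}$. Hence $Q_K(x,0)=-\gamma d_1$ and $Q_K(x,1)=-g$.

Choose $g=\gamma d_1$, so that staying at $x$ is greedy. Its loss is

$$\gamma Hg=\gamma^2H^2(1-\gamma^H)\beta\ge\tfrac18H^{2+1/q}\epsilon.\qquad∎$$

On the same instance, Theorem 3(a) bounds the loss of every API run with errors of norm at most $\epsilon$ by $12H^2\epsilon+\gamma^K\|\ell_0\|_\infty$. The two algorithms have the same worst case in the supremum norm, but here they are separated by a factor of order $H^{1/q}$. We do not claim that Theorem 8(a) dominates the per-step bounds for AVI.

## 5 Discussion

We now compare Theorem 3 with earlier bounds, taking $\pi^\circ=\pi^*$.

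### 5.1 One density instead of a sum over time steps

Theorem 3(a) implies Proposition 1. To see this, take $q=2p$ and put $A_j=\sup_\pi\sum_m\gamma^mc(j,m+1;\pi)$. By (2) and the triangle inequality,

$$\kappa_j^p\le a_j:=\tfrac{1-\gamma}2\big(A_{j-1}+c(j,0;\pi^*)+\gamma A_j\big).$$

Letting $\pi'_{K-j}$ approach the supremum in $A_j$ shows that $C(K;\theta)=\sum_{j=1}^K\alpha_{K-j}^{2(1-\theta)}a_j^2$. The weights $(1-\gamma)\gamma^{j-1}$ sum to at most one and are bounded by $\alpha_{K-j}$. The Jensen and Cauchy–Schwarz inequalities then give

$$\Big((1-\gamma)\sum_j\gamma^{j-1}\kappa_je_j\Big)^p\le\sum_j\alpha_{K-j}a_je_j^p\le\Big(C(K;\theta)\sum_j\alpha_{K-j}^{2\theta}e_j^{2p}\Big)^{1/2}.$$

Our initial term is no larger than that of Proposition 1.

In both error models, $(1-\gamma)G^\circ F$ is a mixture of products of transition kernels. The products of length $m$ have total weight $(1-\gamma)^2m\gamma^{m-1}$. So for $q=ps'$,

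$$\kappa^p\le(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}\sup_{\pi_1,\dots,\pi_m}\Big\|\frac{d(\rho P^{\pi_1}\cdots P^{\pi_m})}{d\nu}\Big\|_{s,\nu}.$$

The right side is the per-step coefficient of [8] when $s=\infty$, and is of the type used in [10] in general.

The gap can be infinite. Take $p=1$, $q=2$ and two actions. The state $x_0$ leads to $x_1$. There, the optimal action 0 leads to an absorbing state $o$, and action 1 enters a chain $y_1\to y_2\to\cdots$. Let $\rho$ be the point mass at $(x_0,0)$, and let

$$\nu(y_t,a)=n_t:=\tfrac18(1-\gamma)^4t^2\gamma^{2t}.$$

These masses total at most $1/2$. Spread the rest evenly over the other six pairs.

Put $\Sigma=(\sum_t\gamma^{2t}/n_t)^{1/2}$, which lies between $3H^2$ and $4H^2$. If $\|b\|_{2,\nu}\le1$, then $b\le4$ off the chain, and $\sum_t\gamma^t\bar b(y_t)\le\Sigma$ by Cauchy–Schwarz. Lemma 4(i) gives $\mathcal Lb(x_0,0)\le2\gamma(4H^2+\Sigma)$. Hence $\kappa\le8$ for every $\gamma$.

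In contrast, $\sum_t\gamma^tn_t^{-1/2}=\sqrt8H^2\sum_t1/t=\infty$. So $C(K;\theta)=\infty$ for all $K$ and $\theta$, and the per-step coefficient above is infinite for every $s\ge2$.

### 5.2 Two-stage versus ordinary occupancies

A common assumption is that $(1-\gamma)\rho P^\pi G^\pi\le C\nu$ for all $\pi$ [12, 14]. Theorem 3 yields the bound one expects under it. In the BR case, Lemma 4(ii) and (iii), with $Uf\le2V[f]$, give $(\gamma P^\circ)^{j-1}Ff\le(1-\gamma)PV[f]$ for $f\ge0$. Taking $f=b^q$ and using Jensen's inequality shows that $\gamma^{j-1}\kappa_j^q\le C$ when $p\le q$. For $q>1$, summing the geometric series gives

$$\|\ell_K\|_{p,\rho}\le\frac q{q-1}\cdot\frac{2\gamma}{(1-\gamma)^2}\,C^{1/q}\max_je_j+\gamma^K\|\ell_0\|_\infty.$$

Ordinary occupancies still ask for more than API needs. In the example of Section 5.1, the occupancy of the policy that enters the chain has an unbounded density. Even its $L_2$ norm is at least $\Sigma/H>3H$, while $\kappa\le8$. The reason is that the poorly covered region can be entered from only one point of the optimal trajectory. The coefficient $\kappa$ weights each region by how long it remains accessible along that trajectory.

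### 5.3 The weight of past errors

The exponential weights of [9] remain in the second entry of Theorem 3(a). For example, suppose $p=1$ and $\rho P^{\pi^*}=\rho$. Then $\kappa_j=\kappa$ for all $j$, so old errors are forgotten exponentially fast and no logarithm appears.

In general, growth of $\kappa_j$ can offset the discount. When only $\kappa$ is known, Theorems 3 and 7 show that $\mathcal E$ is the correct functional up to a factor of 10, for every sequence of positive error sizes. An isolated error of age $j$ then has weight of order $1/j$.

With equal errors $\epsilon$ and $K=2^n-1$, we have $\mathcal E=n^{1/q}\epsilon$. Repeating the run of Theorem 7 therefore rules out every bound $\limsup_k\|\ell_k\|_{p,\rho}\le c(\gamma,p,q)\,\kappa\epsilon$.

The logarithm is nonetheless small. Since $\pi_0$ is arbitrary, Theorem 3(a) applies to the last $J$ iterations alone. Taking $J$ of order $H\log(HR_{\max}/\epsilon)$ makes the initial term at most $\epsilon$ and replaces $\log K$ by $\log J$. By Theorem 3(b), returning a uniformly drawn iterate removes the logarithm from the expected loss.

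### 5.4 Scope of the lower bounds

Corollary 6 applies to every instance, but its lower bound is realized on the triple. For $q=2$, it says that no valid coefficient is smaller than $\kappa/3$ on any triple. On the original kernel, further structure such as rapid mixing may permit a better bound. The errors in our lower bounds are adversarial, as in the model of [9]. We do not show that a particular regression method produces them.

## 6 Conclusion

The coverage that API requires is described by the occupancy of a policy that first acts optimally and then deviates. Its coefficient $\kappa$ bounds the average loss, and it is necessary on the triple of every instance. The last iterate depends on the errors through their dyadic averages, and this dependence is optimal up to a constant. AVI does not share this property.

Two questions remain open. One is to find the exact loss on a given kernel without enlarging it, which would require accounting for cancellations between policies. The other is whether statistical errors can produce the logarithm of Theorem 7, as they produce quadratic amplification in [5].

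## References

[1] D. Ernst, P. Geurts, and L. Wehenkel. Tree-based batch mode reinforcement learning. *Journal of Machine Learning Research*, 6:503–556, 2005.

[2] M. G. Lagoudakis and R. Parr. Least-squares policy iteration. *Journal of Machine Learning Research*, 4:1107–1149, 2003.

[3] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[4] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NIPS*, 2012. arXiv:1211.6898.

[5] S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

[6] R. Munos. Error bounds for approximate policy iteration. In *ICML*, 2003.

[7] R. Munos. Performance bounds in $L_p$ norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 2007.

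[8] A. Antos, Cs. Szepesvári, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71:89–129, 2008.

[9] A.-m. Farahmand, R. Munos, and Cs. Szepesvári. Error propagation for approximate policy and value iteration. In *NIPS*, 2010.

[10] B. Scherrer, M. Ghavamzadeh, V. Gabillon, B. Lesner, and M. Geist. Approximate modified policy iteration and its application to the game of Tetris. *Journal of Machine Learning Research*, 16, 2015.

[11] B. Scherrer. Approximate policy iteration schemes: A comparison. In *ICML*, 2014. arXiv:1405.2878.

[12] T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. In *UAI*, 2020. arXiv:2003.03924.

[13] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[14] N. Jiang and T. Xie. Offline reinforcement learning in large state spaces: Algorithms and guarantees. arXiv:2510.04088, 2025.

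[15] D. Russo. Approximation benefits of policy gradient methods with aggregated states. *Management Science*, 2023.
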